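# Swap Pairings for Spanning Trees with More Than Two Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let each element of a matroid of rank $n$ have a cost and one of $d$ colors, where the costs are generic and every color contains a base. Each way of prescribing the number of elements of each color determines one cheapest base. For $d=2$, all of these bases are described by $n$ red-green pairs. It is shown that for every $d$ there is a unique smallest description of the same kind, made of $d$-tuples. For spanning trees with three colors its size is at most $n^2$. The size can be $\Omega(n^{1.489})$ in multigraphs of treewidth three, and $\Omega(n^{1.365})$ in series-parallel multigraphs. For independent uniformly random costs on any three-colored graph with $m$ edges, its expected size is $O(m\log^2 m)$. The description yields a data structure that reports the cost of any three-color solution in polylogarithmic time. Under the Strong Set Disjointness Conjecture, no structure with query time $m^{o(1)}$ has worst-case space $O(m^{1.489})$.

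**Keywords.** bottleneck path, data structures, lower bounds, matroid intersection, minimum spanning tree, partition matroid, swap sequence.

## 1. Introduction

A minimum cost base of a matroid, such as a minimum spanning tree of a graph, can be found greedily. The problem becomes one of matroid intersection when each element has one of $d$ colors and the base must contain exactly $q_j$ elements of color $j$. Varying the vector $q$ generates a family of solutions. With rank $n$ and three colors there are $\binom{n+2}{2}$ solutions, although together they use only $3n$ elements. This paper asks how concisely the family can be described.

For two colors the answer was given by Gabow and Tarjan [GT] and Gusfield [G]. The cheapest red base and the cheapest green base can be matched into $n$ pairs. If we add a constant to all red costs and take the cheaper element of each pair, we obtain a solution, and every solution arises in this way. Frederickson and Srinivas [FS] remarked that no such pairing seemed to be available for more colors, and based their algorithms on a dominance property instead. We return to their remark. Is there a pairing for three colors, and in a graph does it have nearly linear size?

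We show that the pairing exists for every $d$, provided that an element may belong to several tuples. As in [FS], we assume that ties have been broken and that each color contains a base. The smallest pairing is unique. For three colors, its size is exactly one third of the number of distinct swaps that lead from one solution to another.

Our main result answers the second half of the question in the negative. Let
$$\lambda=\frac{3+\sqrt{33}}2,\qquad \gamma=\frac{\log 9}{\log\lambda}=1.4893\ldots$$
We construct three-colored multigraphs of treewidth at most three whose smallest pairing has $\Omega(n^\gamma)$ triples. For series-parallel multigraphs we obtain the exponent $\log_5 9=1.3652\ldots$. The construction is a network of subquadratic size that compares the sum of three integers with a target, although each edge can only compare one integer with a constant. We do not determine the true exponent, which lies between $\gamma$ and 2.

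Two further results put this bound in context. First, if the costs of two of the three colors are independent and uniformly random, then every graph with $m$ edges has a pairing of expected size $O(m\log^2m)$. Second, the obstacle is not peculiar to pairings. A pairing with $\tau$ triples gives a structure of size $O(\tau\log n)$ that reports the cost of any solution in $O(\log^4n)$ time. Under a conjecture on set disjointness [GKLP], no structure for all three-colored graphs achieves query time $m^{o(1)}$ in space $O(m^{\gamma-\varepsilon})$ with $\varepsilon>0$.

For linear matroids, our tuples correspond dually to the lines cut out by $d$ flags of subspaces. Such configurations were studied by Eriksson and Linusson [EL] and by Ardila and Billey [AB]. Three generic flags give $\binom{n+1}2$ lines, but we know of no earlier superlinear example in a graph. Eppstein [Ep] used recursive series-parallel graphs to obtain an $\Omega(m\log n)$ bound for the different problem of parametric minimum spanning trees. Building a sharp threshold by composing small networks goes back to Moore and Shannon [MS] and Valiant [V]. Our analysis of random costs adapts a percolation argument of Aizenman, Kesten and Newman [AKN]; see also [H].

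Section 2 contains definitions, and section 3 characterizes the smallest pairing. Section 4 gives the construction, and section 5 treats random costs. Section 6 gives the results on data structures. In section 7 we apply the construction to bottleneck paths and persistent homology.

## 2. Definitions

Let $M$ be a matroid of rank $n\ge2$ with $m$ elements. Each element $e$ has a cost $c(e)$ and a color in $\{1,\dots,d\}$. When $d=3$ we call the colors red, green and blue. Graphs are connected and undirected, and may have parallel edges. A graph is *series-parallel* if it has no $K_4$ minor.

We make two standing assumptions. Every color contains a base, which can be arranged by adding expensive parallel elements. The costs are *generic*, meaning that distinct sets have distinct total costs, which can be arranged by an arbitrarily small perturbation. Only Theorem 6 allows ties.

For a vector $q$ of nonnegative integers with sum $n$, the *solution* $B_q$ is the cheapest base having $q_j$ elements of each color $j$. Two solutions are *neighbors* if their vectors differ by moving one unit between two colors. A *swap of the family* is a set $\{e,f\}$ that is the symmetric difference of two solutions.

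A *uniform cost adjustment* $\delta\in\mathbb R^d$ adds $\delta_j$ to the cost of every element of color $j$. It is *regular* if all adjusted costs are distinct. In that case $B(\delta)$ denotes the base of minimum adjusted cost. An element belongs to $B(\delta)$ exactly when the elements of smaller adjusted cost do not span it.

A *tuple* is a set with one element of each color. A collection of tuples is a *pairing* if, for every regular $\delta$, the base $B(\delta)$ consists of exactly those elements that have the least adjusted cost in at least one of the tuples.

A *prefix set* consists of some number of the cheapest elements of each color. Its *next element* of color $j$ is the cheapest element of that color outside it. For a tuple $T$, let $P(T)$ be the prefix set whose next elements are the members of $T$. We call $T$ *critical* if its members are pairwise parallel nonloops in $M/P(T)$. In a graph, this says that all edges of $T$ join the same two components of $P(T)$. Let $\tau$ be the number of critical tuples. It depends only on the order of the costs within each color.

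We shall use the following test. Suppose that a prefix set $P$ has next elements $e_1,\dots,e_d$, and that some element is spanned by every $P+e_j$ but not by $P$. Then each $e_j$ is equal or parallel to that element in $M/P$, so $\{e_1,\dots,e_d\}$ is critical. In a graph the same conclusion holds if two vertices are connected by every $P+e_j$ but not by $P$.

## 3. Characterization results

We first recall the overall minimum cost property of [FS], with a short proof that does not require generic costs. We then show that regular adjustments produce all solutions, and identify the smallest pairing.

**Lemma 1** [FS, Thm. 1 and Lemma 6]. If $B_q$ and $B_{q'}$ are equal or are neighbors, then some adjustment makes both of them bases of minimum cost.

*Proof.* The sets with color vector $q$ or $q'$ are the bases of a matroid. By Edmonds' theorem [Ed], the intersection of two base polytopes is the convex hull of the common bases. Hence the midpoint of $B_q$ and $B_{q'}$ is a cheapest point of the base polytope of $M$ among those with color sums $(q+q')/2$. Lagrange multipliers for these $d$ equations give an adjustment under which the midpoint is cheapest in the whole polytope. Both bases are then cheapest as well. □

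**Lemma 2.** The solutions are exactly the bases $B(\delta)$ with $\delta$ regular.

*Proof.* Clearly $B(\delta)$ is the solution for its own color vector. Conversely, take an adjustment under which $B_q$ has minimum cost. Call a maximal set of two or more elements of equal adjusted cost a *tie*. The members of a tie have distinct colors. Form a bipartite graph by joining each tie to its colors. Adding the equalities around a cycle would cancel the adjustments and give two disjoint nonempty sets of equal cost. The graph is therefore a forest.

Root each tree at a color, and perturb the adjustment from the roots downward. At each tie only the parent color has been fixed, so the members can be put in any order. Put those of $B_q$ first, and keep the perturbation small. Every element outside $B_q$ is now the most expensive in its fundamental circuit, so $B_q$ is the minimum base. □

**Theorem 1.** (Pairing) The critical tuples form a pairing, and every pairing contains all of them.

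*Proof.* Let $\delta$ be regular. If $e$ is the cheapest member of a critical tuple $T$ under $\delta$, then every element cheaper than $e$ lies in $P(T)$. Since $P(T)$ does not span $e$, we have $e\in B(\delta)$.

Conversely, let $e\in B(\delta)$, and let $P$ be the prefix set of elements cheaper than $e$ under $\delta$. Keep adding next elements of the other colors as long as this can be done without spanning $e$. No color is exhausted, because every color contains a base. When the process stops, the next elements form a critical tuple by our test. Its cheapest member is $e$, since the other members lie outside the original $P$.

Now consider any pairing, and a critical tuple $T=\{e_1,\dots,e_d\}$ with $e_j$ of color $j$. Set $\delta_j=-c(e_j)$. Then the members of $T$ have adjusted cost zero, those of $P(T)$ have negative cost, and all other elements have positive cost. Perturb $\delta$ slightly to a regular adjustment under which $e_1$ is cheapest in $T$. Then $e_1$ is in the minimum base, so it is cheapest in some tuple $T'$ of the pairing. The member of $T'$ of color $j$ is either $e_j$ or has positive cost under $\delta$.

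Suppose that $e_j\notin T'$ for some $j$. Perturb $\delta$ so that $e_j$ is cheapest in $T$ and $e_1$ is second. Then $e_1$ is still cheapest in $T'$. However, it is spanned by the cheaper elements $P(T)+e_j$, so it is not in the minimum base. This contradiction shows that $T'=T$. □

Each member of a critical tuple belongs to the cheapest base of its own color. Moreover, any $d-1$ members determine the last, which is the first element of its color whose addition to their prefixes causes them to be spanned. Thus $\tau\le n^{d-1}$. For $d=2$ we recover the $n$ pairs of [GT].

**Theorem 2.** For $d=3$, the swaps of the family are exactly the two-element subsets of critical triples. There are $3\tau$ of them.

*Proof.* Let $\{e,f,g\}$ be critical, and adjust the costs so that its members tie. By genericity there is no other tie. Small perturbations giving the orders $e<f<g$ and $f<e<g$ produce two solutions whose symmetric difference is $\{e,f\}$.

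Conversely, suppose that $B$ and $B'=B-e+f$ are distinct solutions. They are neighbors, so by Lemma 1 some adjustment makes both minimum. Then $e$ and $f$ have a common adjusted cost $\theta$. Let $P$ consist of the elements of adjusted cost below $\theta$, together with any element of $B\cap B'$ of adjusted cost $\theta$. This is a prefix set with $e$ and $f$ among its next elements.

The set $B\cap P$ spans $P$, and remains independent when either $e$ or $f$ is added. The circuit in $B+f$ contains $e$ and has no element of cost above $\theta$, so it lies in $P+e+f$. Hence $e$ and $f$ are parallel nonloops in $M/P$. Adding elements of the third color until the next one would span $e$ gives a critical triple containing $e$ and $f$. The count follows because two members determine the triple. □

As an illustration, take a triangle $uvw$ with red edges $r_1=uv$ and $r_2=vw$, green edges $g_1=vw$ and $g_2=wu$, and blue edges $b_1=wu$ and $b_2=uv$. In each color the first edge is cheaper. The critical triples are $\{r_1,g_1,b_2\}$, $\{r_1,g_2,b_1\}$ and $\{r_2,g_1,b_1\}$. In a uniform matroid, $T$ is critical exactly when $|P(T)|=n-1$, so three colors give $\tau=\binom{n+1}2$. It remains to see how large $\tau$ can be in a graph.

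## 4. Graphs with many critical triples

For $y\in\mathbb Z^3$ write $|y|=y_1+y_2+y_3$. Lemma 3 reduces a comparison involving $|y|$ to three comparisons on a grid three times coarser. Lemma 4 turns this reduction into a graph.

**Lemma 3.** For $y\in\mathbb Z^3$, we have $|y|\ge2$ if and only if at least two of the following three conditions hold:
$$X_j:\quad \sum_{i=1}^3\left\lfloor\frac{y_i+j}3\right\rfloor\ge j\qquad(j=0,1,2).$$

*Proof.* The conditions are monotone in $y$. It is thus enough to show that exactly one holds when $|y|=1$, and exactly two hold when $|y|=2$.

Let $z_j=\sum_i\lfloor(y_i+j)/3\rfloor-j$, so that $X_j$ says $z_j\ge0$. We have $3z_j=|y|-\rho_j$, where $\rho_j$ is a sum of three remainders modulo 3 and lies between 0 and 6. For $|y|\in\{1,2\}$ this forces $z_j\in\{-1,0\}$. Hermite's identity $\sum_{j=0}^2\lfloor(a+j)/3\rfloor=a$ gives $z_0+z_1+z_2=|y|-3$. Hence exactly $|y|$ of the $z_j$ are zero. □

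A *network* is a graph with two or three terminals in which every edge carries a test "$y_i\ge h$", for some index $i$ and integer $h$. An edge is *open at $y$* if its test holds. The network *computes* a condition on a set $Q$ if, for every $y\in Q$, the open edges connect all the terminals when the condition holds and connect no two terminals otherwise. Networks with three terminals are used to make those with two terminals smaller.

**Lemma 4.** Let $k\ge0$, let $\sigma,l_1,l_2,l_3$ be integers, and let $Q=\{y\in\mathbb Z^3: l_i\le y_i\le l_i+3^k\}$. The condition $|y|\ge\sigma$ is computed on $Q$ by

1. a two-terminal series-parallel network with at most $5^{k+1}$ edges, and
2. a two-terminal network with at most $8\lambda^k$ edges, which has treewidth at most three even after an edge is added between its terminals.

*Proof.* The proof is by induction on $k$. Along with part 2 we construct a three-terminal network with at most $48\lambda^{k-1}$ edges.

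For $k=0$ the condition is a constant, or is the disjunction, conjunction or majority of the three tests $y_i\ge l_i+1$. A constant needs one test. The majority of $X_0,X_1,X_2$ is
$$(X_0\wedge X_1)\vee\big(X_2\wedge(X_0\vee X_1)\big).\tag{1}$$
Using series composition for $\wedge$ and parallel composition for $\vee$ gives a two-terminal network with at most 5 edges. Two copies sharing a terminal give a three-terminal network with at most $10<48/\lambda$ edges.

Let $k\ge1$. By translating $y_1$ we may assume that $\sigma=2$. For each $j$, the map $y_i\mapsto\lfloor(y_i+j)/3\rfloor$ sends $Q$ into a cube of side $3^{k-1}$. A test $\lfloor(y_i+j)/3\rfloor\ge h$ is the same as the test $y_i\ge3h-j$. The inductive hypothesis therefore supplies networks of all three kinds for each condition $X_j$ of Lemma 3. We must compute their majority. Formula (1) does this with five networks, which proves part 1.

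For three terminals $t_0,t_1,t_2$, take two new vertices $w,w'$. For each $j$, place one two-terminal network for $X_j$ between $w$ and $t_j$, and another between $w'$ and $t_{j+1}$, with indices modulo 3. If at most one condition holds, no two terminals are connected. If $X_j$ and $X_{j+1}$ hold, there is an open route $t_j,w,t_{j+1},w',t_{j+2}$. The number of edges is at most $6\cdot8\lambda^{k-1}$, as required.

For two terminals $s,t$, take two new vertices $u,v$, and place

- a two-terminal network for $X_0$ between $s$ and $u$, and another between $v$ and $t$;
- a two-terminal network for $X_1$ between $u$ and $t$;
- a three-terminal network for $X_2$ on $s,u,v$.

No single condition connects $s$ to $t$. If $X_1$ holds together with either other condition, the route $s,u,t$ is open. If $X_0$ and $X_2$ hold, the route $s,v,t$ is open. Since $\lambda^2=3\lambda+6$, the number of edges is at most
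$$3\cdot8\lambda^{k-1}+48\lambda^{k-2}=8\lambda^k.$$

To bound the treewidth, add the edge $st$, expand the three-terminal network once, and regard each two-terminal subnetwork as an edge. Every vertex outside $\{s,u,v\}$ then has all its neighbors in that set, so the treewidth is at most three. The subnetworks are glued along edges, which preserves the bound by induction. □

Let $N=3^k$. We write $H_k$ for the network of part 2 that computes $|y|\ge N$ on $\{0,\dots,N\}^3$. We may assume that all its thresholds $h$ lie between 0 and $N+1$.

**Theorem 3.** For every $n\ge8$ there is a three-colored graph of treewidth at most three, with $n+1$ vertices and $3n$ edges, for which $\tau=\Omega(n^\gamma)$. There is also a series-parallel graph of this size for which $\tau=\Omega(n^{\log_59})$. The same bounds hold for the size of every pairing and for the number of swaps of the family.

*Proof.* Give an edge of $H_k$ with test $y_i\ge h$ the color $i$ and the cost $h$. Beside every edge place three parallel edges of cost $N+2$, one of each color. Then perturb the costs slightly to make them generic. For $y\in\{0,\dots,N\}^3$, the set $P_y$ of edges of $H_k$ that are open at $y$ is a prefix set.

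There are $N(N+1)/2$ such points with $|y|=N-1$. For each of them, enlarge $P_y$ to a maximal prefix set $P$ that does not connect the terminals. Every color has a next element, and adding any one of these connects the terminals. The next elements therefore form a critical triple.

Different points $y,y'$ give different sets $P$. Otherwise $P$ would contain $P_y\cup P_{y'}=P_{y''}$, where $y''$ is the coordinatewise maximum. Since $|y''|\ge N$, it would connect the terminals. Thus $\tau\ge9^k/2$.

Choose the largest $k$ with $8\lambda^k\le n$. The rank is at most $n$, and $9^k=(\lambda^k)^\gamma=\Omega(n^\gamma)$. Raise the rank to $n$ by attaching pendant vertices, each with one edge of each color. Then delete all edges outside the three monochromatic minimum spanning trees. Neither step destroys a critical triple.

The series-parallel bound follows in the same way from part 1 of Lemma 4. The last assertion follows from Theorems 1 and 2. □

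The construction extends to more colors. If networks on disjoint sets of colors are placed in parallel, their numbers of maximal nonconnecting prefix sets multiply. The two-color network $\bigvee_{a=0}^n(y_1\ge a\wedge y_2\ge n-a)$ has at least $n$ such sets, by the argument above. For fixed $d$ we thus obtain graphs with $O(n)$ edges in which $\tau=\Omega(n^{d/2})$ for even $d$, and $\tau=\Omega(n^{(d-3)/2+\gamma})$ for odd $d\ge3$.

## 5. Random costs

We next show that Theorem 3 depends on a careful choice of costs. The tool is a bound on the number of edges between two components of a random subgraph, obtained by the method of [AKN].

**Lemma 5.** Let the $m\ge3$ edges of a graph be open independently, each green edge with probability $p\in(0,1)$ and every other edge with an arbitrary probability. Fix vertices $u,v$, with open components $X,Y$. Let $g$ be the number of green edges between $X$ and $Y$ if $X\ne Y$, and zero otherwise. Let $k_g(X)$ count the ends of closed green edges in $X$. For an absolute constant $C$, with probability at least $1-m^{-10}$,
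$$g\le C\sqrt{k_g(X)\ln m/p}.$$

*Proof.* Put $L=\ln m$. Consider a sequence of independent trials, each open with probability $p$. Suppose that $k$ of the first $j$ are closed and $o=j-k$ are open. By Bernstein's inequality and a union bound, except with probability $2m^{-12}$, every $j\le m$ satisfies
$$|k-(1-p)j|\le C_1\big(\sqrt{p(1-p)jL}+L\big).$$
This implies $(1-p)j\le2k+O(L)$, and hence
$$|pk-(1-p)o|\le C_2\big(\sqrt{pkL}+L\big).\tag{2}$$

We explore $X$ in two ways. In the first, we grow it from $u$, examining one new incident edge at a time. In the second, we begin by exploring $Y$ in this manner. If $u\notin Y$, we then grow $X$ using only unexamined edges. In each case the green edges examined while growing $X$ form an initial part of a sequence of independent trials. So (2) holds for both explorations, except with probability $4m^{-12}\le m^{-10}$.

Suppose that $X\ne Y$, and that the first exploration sees $k$ closed and $o$ open green edges. The second misses exactly the edges between $X$ and $Y$, so it sees $k-g$ closed and $o$ open green edges. Subtracting the two instances of (2) gives $pg\le2C_2(\sqrt{pkL}+L)$. If $pk\ge L$, then $g\le4C_2\sqrt{kL/p}$. If $pk<L$, then $g\le k\le\sqrt{kL/p}$. Finally, $k\le k_g(X)$. □

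**Theorem 4.** Let a three-colored graph have $m$ edges. Let the red costs be fixed, and let the green and blue costs be independent and uniform on $(0,1)$. Then the expected value of $\tau$ is $O(m\log^2m)$.

*Proof.* For $p,p'\in(0,1)$, call a green edge open if its cost is below $p$, and a blue edge open if its cost is below $p'$. For a red edge $r$, consider the subgraph formed by these open edges and the red edges cheaper than $r$. Let $X_r,Y_r$ be the components containing the ends of $r$. Let $g_r$ and $b_r$ count the green and blue edges between them, with both counts zero if $X_r=Y_r$.

Fix a green edge $e$ and a blue edge $f$. Given that their costs are $p$ and $p'$, whether $\{r,e,f\}$ is critical depends only on the other costs. Its probability equals the probability that $e$ and $f$ are counted by $g_r$ and $b_r$, given that both are closed. Therefore
$$\mathbb E\,\tau=\int_0^1\!\!\int_0^1\frac{\mathbb E\sum_rg_rb_r}{(1-p)(1-p')}\,dp\,dp'.$$
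There are at most $m^3$ triples, so those whose green or blue cost exceeds $1-m^{-4}$ contribute $O(1)$. We restrict the integral to $p,p'\le1-m^{-4}$.

Fix $p$ and $p'$. Define $k_b$ for blue as $k_g$ was defined for green, and give each vertex set $Z$ the weight
$$W(Z)=\frac{k_g(Z)}{1-p}+\frac{k_b(Z)}{1-p'}.$$
This weight is additive, and the whole vertex set $V$ has expected weight at most $2m$. Let $Z_r$ be whichever of $X_r,Y_r$ has fewer vertices, breaking ties arbitrarily. Apply Lemma 5 to green and to blue, at both ends of every red edge. Except with probability $4m^{-9}$, every $r$ satisfies
$$\frac{g_rb_r}{(1-p)(1-p')}\le\frac{C^2\,W(Z_r)\ln m}{\sqrt{p(1-p)p'(1-p')}}.$$

Only edges with $X_r\ne Y_r$ contribute. When the red edges are inserted in order of cost, each such edge at least doubles the size of the component $Z_r$. The sum of $W(Z_r)$ over these edges is thus at most $W(V)\log_2(n+1)$. Since $\int_0^1dp/\sqrt{p(1-p)}=\pi$, integration gives $O(m\log^2m)$. The exceptional events add at most $4m^{-9}\cdot m^3(4\ln m)^2=O(1)$. □

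## 6. Representing the family of solutions

For two colors, sorting the pairs gives direct access to the cost of every solution. We show that the critical triples play the same role for three colors. Costs are added and compared in unit time.

**Theorem 5.** For any three-colored matroid there is a data structure of size $O(\tau\log n)$ that, given $q$, reports $c(B_q)$ in $O(\log^4n)$ time.

*Proof.* An element of color $i$ is cheapest in a given triple when the two differences $\delta_i-\delta_j$, $j\ne i$, lie in a quadrant. By Theorem 1, it belongs to $B(\delta)$ on a union of quadrants, one for each critical triple containing it. Discard quadrants contained in others, and order the rest along the resulting staircase. The indicator of the union is the sum of their indicators, minus the indicators of the intersections of consecutive quadrants.

The number and the total cost of the elements of color $i$ in $B(\delta)$ are thus sums of weights over those of at most $2\tau$ quadrants that contain a query point. Since $\tau\le n^2$, range trees with fractional cascading [CG] evaluate these sums in $O(\log n)$ time and $O(\tau\log n)$ space.

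It remains to find an adjustment $\delta=(0,x,y)$ for $q$. For all but finitely many $x$, no value of $y$ ties more than one pair of elements. As $y$ increases, the number of blue elements then falls from $n$ to 0 in unit steps. A step can occur only at $y=c(r)-c(b)$ or $y=x+c(g)-c(b)$, for a critical triple $\{r,g,b\}$. Keep these two lists of differences sorted. Binary search in each, evaluating just above each candidate, finds a $y$ giving $q_3$ blue elements in $O(\log^2n)$ time. If $q_3=n$, take $y$ below all candidates.

Let $q'$ be the color vector found, and suppose that $q'\ne q$. By Lemma 2, some regular $\delta^*=(0,x^*,y^*)$ gives $B_q$. Adding the optimality inequalities at $\delta$ and $\delta^*$ yields
$$0<(\delta^*-\delta)\cdot(q'-q)=(x^*-x)(q'_2-q_2).$$
So the procedure either finds $B_q$ or decides on which side of $x$ the value $x^*$ lies.

Now apply parametric search [M]. The suitable $\delta^*$ form an open set, so we may assume that $x^*$ avoids any given finite set of values. Simulate the procedure at the unknown $x^*$. Each comparison asks for the sign of an affine function of $x^*$. Resolve it by running the procedure infinitesimally to the right of the root, and stop if that run finds $B_q$. By the displayed inequality, a completed simulation also finds $B_q$. There are $O(\log^2n)$ comparisons, each taking $O(\log^2n)$ time. □

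We now consider arbitrary representations. In the *set disjointness problem*, a family of sets of total size $K$ is stored so that one can test whether two specified members are disjoint. The Strong Set Disjointness Conjecture [GKLP] asserts that query time $t$ requires space $K^2/t^2$, up to polylogarithmic factors. We need only its consequence that query time $K^{o(1)}$ rules out space $K^{2-\Omega(1)}$.

**Theorem 6.** Let $0<\varepsilon<1$. Suppose that every three-colored graph of treewidth at most three, with $m$ edges and integer costs of magnitude $O(m)$, can be stored in space $O(m^{\gamma-\varepsilon})$ so that the minimum cost for any $q$ is reported in time $m^{o(1)}$. Then set disjointness can be solved with space $O(K^{2-\varepsilon/5}\log K)$ and query time $K^{o(1)}$, contrary to the conjecture.

*Proof.* Such a structure also finds the minimum adjusted cost $\Phi(\delta)=\min_q\big(c(B_q)+\delta\cdot q\big)$. By Lemma 1, the expression being minimized has a supporting affine function at every $q$, so it is convex in $q_2$ for fixed $q_1$. Its minimum over $q_2$ is convex in $q_1$, by the same lemma with green and blue merged after the adjustment. Nested binary search therefore finds $\Phi(\delta)$ with $O(\log^2m)$ queries.

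First let $S_0,\dots,S_{K-1}$ be subsets of a universe of size $U$, and regard $S_a$ as empty for all other $a$. Let $N=3^k$ be the least power of three with $N\ge2K$. For each member $w$ of the universe take a copy of $H_k$. In this copy, an edge with test $y_i\ge h$ has color $i$. Its cost is $2h+1$ if $i=3$ or $w\in S_{h-1}$, and $2h$ otherwise. Join the copies in series, and add parallel edges of cost $10N$ so that every color spans. Call this graph $G$, and obtain $G'$ by adding a red edge of cost zero between its end terminals.

Both graphs have treewidth at most three, and they have $O(UK^{2/\gamma})$ edges. Their structures use space $O(U^2K^{2-\varepsilon})$.

Given $a$ and $b$, put $y=(a,b,N-1-a-b)$ and $\delta_i=-2(y_i+1)$. In the copy for $w$, the edges of negative adjusted cost are those open at $y$, and they do not connect its terminals. The edges of adjusted cost at most 0 connect them exactly when $w\notin S_a$ or $w\notin S_b$. The edges of adjusted cost at most 1 always connect them.

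Let $\beta$ be the least possible maximum adjusted cost on a path between the end terminals of $G$. Then $\beta=1$ if $S_a$ and $S_b$ intersect, and $\beta=0$ otherwise. In a minimum spanning tree, the additional edge of $G'$ replaces an edge of adjusted cost $\beta$. Hence
$$\beta=\Phi_G(\delta)-\Phi_{G'}(\delta)+\delta_1,$$
which answers the query.

Now take any family of total size $K$, and let $s=\lceil K^{\varepsilon/5}\rceil$. At most $K/s$ sets have more than $s$ members. Tabulate all answers involving them in space $O(K^2/s)$. Under a random map to a universe of size $U=2s^2$, two disjoint sets of size at most $s$ remain disjoint with probability at least $1/2$. Hence there are $O(\log K)$ maps such that every disjoint pair of small sets remains disjoint under at least one of them. Intersecting pairs always remain intersecting. Building the structure above for each map takes total space $O(s^4K^{2-\varepsilon}\log K)$, which gives the theorem. □

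## 7. Applications

Suppose that every edge of a graph has three costs, and that the *value* of a path is the vector of its three largest edge costs. Between two given vertices there are $O(m^2)$ nondominated values, since two coordinates determine the third. Problems of this kind are treated in [GKR].

**Theorem 7.** There are undirected graphs with $m$ edges and treewidth at most three in which the paths between two vertices have $\Omega(m^\gamma)$ nondominated values.

*Proof.* In $H_k$, give an edge with test $y_i\ge h$ the cost $h$ in coordinate $i$ and zero in the other coordinates. For $y\ge0$, a path has value at most $y$ exactly when it is open at $y$. Every nonnegative integer point with $|y|=N$ is therefore a nondominated value. There are more than $9^k/2$ such points. □

A second application concerns the zero-dimensional persistent homology $H_0$ of a graph filtered by several parameters. Luo, Morozov and Scoccola [LMS] compute all of its Betti tables in $O(m\log m)$ time when there are two parameters. With three parameters the output can be too large for such a bound.

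**Theorem 8.** There are $\mathbb Z^3$-filtered graphs with $m$ edges for which the Betti tables of $H_0$, over any field, are nonzero at $\Omega(m^\gamma)$ grades.

*Proof.* Take the graph of Theorem 3. Let all vertices appear at grade zero, and let the $a$-th cheapest edge of color $i$ appear at $a$ times the $i$-th unit vector. The dimension of $H_0$ at a nonnegative grade is the number of components of the corresponding prefix set. Its mixed difference in the three coordinate directions equals the alternating sum of the Betti tables at that grade.

For a critical triple $T$, adding any nonempty subset of $T$ to $P(T)$ lowers the number of components by exactly one. The mixed difference at the grade of $P(T)\cup T$ is thus $-1$. Different triples give different grades. □
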